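# Sharp Conditions for the Instability of Processor Sharing with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an M/G/1 processor sharing (PS) queue in which every failure restarts all jobs. The availability periods $A$ and the job sizes $B$ are i.i.d. Jelenković and Skiani showed that only finitely many jobs ever complete if $\mathbb EA<\infty$ and $B$ is bounded away from zero. We replace these hypotheses by an integral test that is necessary and sufficient for arbitrary laws of $A$ and $B$, and we show that the throughput tends to zero if and only if $\mathbb EA<\infty$. Both criteria extend to renewal or stationary ergodic arrivals of positive finite rate when $\mathbb P(A<B)>0$. For job sizes with an exponential moment, we then determine which failure laws destabilize PS at every load. The throughput has lower limit zero for every Poisson arrival rate if and only if an explicit index $\kappa$ of $A$ vanishes, and at loads below $\kappa/(1+\kappa)$ the long-run queue length distribution is that of the failure-free system. Finally, for deterministic jobs and a regularly varying tail of $A$ with index in $(-1,0)$, we find the exact critical load.

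## 1 Introduction

Starting an interrupted job again from the beginning is the simplest way to recover from a failure, and dividing capacity equally is the simplest way to serve competing jobs. The two mechanisms interact badly. Sharing lengthens every attempt, longer attempts fail more often, and the failed jobs stay in the system and slow down the others.

For a single job, restarts can turn light-tailed sizes into heavy-tailed delays; see Fiorini, Sheahan and Lipsky [6], Jelenković and Tan [9], and Asmussen et al. [1]. Asmussen, Ivanovs and Rønn Nielsen [2] study whether a single job ever finishes under Poisson failures when the failure or service rate varies with time. Marbukh [13] found instability at light load in a flow-level Markov model of bandwidth sharing with retransmissions.

The closest work is that of Jelenković and Skiani [8]. For Poisson arrivals and $\mathbb EA<\infty$, they prove that the PS queue grows to infinity at every load. Their main theorem adds that only finitely many jobs ever leave if $B\ge\beta>0$. They obtain the same conclusions for renewal arrivals with a moment of order $1+\delta$, provided that failures are Poisson. These conditions are only sufficient, and we know of no sharper results for this model.

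Our contribution is to find the exact conditions. Let $D_t$ be the number of departures by time $t$, $\lambda$ the Poisson arrival rate, and $\rho=\lambda\mathbb EB$.

1. **Finitely many departures (Theorem 2).** For arbitrary $A$ and $B$, we have $D_\infty<\infty$ a.s. if an integral $\mathcal I$ converges, and $D_\infty=\infty$ a.s. otherwise. When $F(x)=\mathbb P(B\le x)$ and $\bar G(x)=\mathbb P(A>x)$ are continuous,
$$\mathcal I=\mathbb E\Big[\min\Big\{\frac AB,\ \frac1{F(B)},\ \frac1{\bar G(A)}\Big\}^2\Big].$$
2. **Zero throughput (Theorem 1).** We have $D_t/t\to0$ a.s. if and only if $\mathbb EA<\infty$. If $\mathbb EA=\infty$, every job eventually leaves.
3. **Instability at every load (Theorems 3 and 4).** If the index $\kappa$ of Definition 3 is zero, then $\liminf D_t/t=0$ a.s. at every load. This covers all failure laws with finite mean and some with infinite mean. If $\kappa>0$ and $B$ has an exponential moment, then $D_t/t\to\lambda$ a.s. for $\rho<\kappa/(1+\kappa)$.
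4. **Critical load (Theorem 6).** For deterministic jobs and $\bar G$ regularly varying with index in $(-1,0)$, these two behaviors are separated by the load at which an explicit integral changes sign.

The basic mechanism, a backlog that grows faster than the availability periods, is taken from [8]. The index $\kappa$ is built from the Cramér–Lundberg root used in [1], and Lemma 2 adapts the two-sided Lundberg bound of that paper to a growing job. Lemma 4 is a two-sample form of the estimates for maxima of products in [4, 12, 14]. We also use ideas of Kesten [11] and Erickson [5] on sums with infinite mean, and the branching representation of PS [7].

Section 2 sets up the model. Section 3 treats Poisson arrivals, and Section 4 carries the instability results over to general arrivals. Section 5 computes the critical load, and Section 6 concludes.

## 2 Definitions and Notation

A server of unit capacity fails at times $0\le T_0<T_1<\cdots$. The availability periods $A_n=T_n-T_{n-1}$ are i.i.d. copies of $A$, and the sizes $B_1,B_2,\dots$ of the arriving jobs are i.i.d. copies of $B$. Both take values in $(0,\infty)$ and may have atoms. The finite delay $T_0$, the periods, the sizes and the arrival process are independent. The system starts with an arbitrary finite set of jobs.

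Each of the $Q_t$ jobs present is served at rate $1/Q_t$. A failure erases the service received by every job, and the sizes stay the same. A job that finishes exactly at a failure counts as completed; the opposite convention does not affect the results.

We write $Z_t$ for the number of arrivals in $(0,t]$, so that $Q_t=Q_0+Z_t-D_t$. The number of arrivals in $(s,t]$ of size at least $\beta$ is $Z^\beta(s,t]$. The letters $H$ and $c$ denote positive finite constants that may change from line to line.

**Definition 1.** The queue has *full throughput* if $D_t/t\to\lambda$ a.s., and it *collapses* if $\liminf_{t\to\infty}D_t/t=0$ a.s.

**Definition 2.** Let $a(v)=\inf\{x:\bar G(x)\le v\}$ and $b(u)=\inf\{x:F(x)\ge u\}$, and put
$$\mathcal I=\int_0^1\!\!\int_0^1\min\Big\{\frac{a(v)}{b(u)},\frac1u,\frac1v\Big\}^2\,du\,dv.$$

**Definition 3.** Fix $y_0$ with $\mathbb P(A\le y_0)>0$. For $y\ge y_0$, let $\gamma(y)\ge0$ be the unique solution of
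$$\mathbb E\big[e^{\gamma(y)A};\,A\le y\big]=1.$$
Put
$$\Gamma(x)=\int_{y_0}^x\gamma(y)\,dy,\qquad \kappa=\liminf_{x\to\infty}\frac{\Gamma(x)}{\log x}\in[0,\infty].$$

The index $\kappa$ does not depend on $y_0$. The function $\gamma$ is nonincreasing, and it tends to zero because $\mathbb Ee^{sA}>1$ for every $s>0$.

For a positive random variable $C$, let $m_C(x)=\mathbb E\min(C,x)$, and write $m=m_A$. Concavity gives $m_C(cx)\le\max(1,c)\,m_C(x)$. If $S_n$ are the partial sums of i.i.d. copies of $C$ and $U_C(x)=\sum_{n\ge0}\mathbb P(S_n\le x)$, then
$$\frac{x}{m_C(x)}\le U_C(x)\le\frac{2x}{m_C(x)}.\tag{2.1}$$
This bound from [5] follows from Wald's identity, since the variables $\min(C_i,x)$, summed up to the first passage of $S_n$ above $x$, total between $x$ and $2x$.

**Lemma 1.** *Let $h(y)=y\bar G(y)/m(y)$. For $y\ge y_0$,*
$$h(y)\le y\gamma(y)\le\frac{h(y)}{1-h(y)}.$$
*Consequently, $m(x)/m(u)\le e^{\Gamma(x)-\Gamma(u)}$ for $x\ge u\ge y_0$, and $\Gamma(\infty)<\infty$ if and only if $\mathbb EA<\infty$.*

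**Proof.** Write $h=h(y)$, and note that $\mathbb E[A;A\le y]=(1-h)m(y)>0$. The inequality $e^x\ge1+x$ gives $\gamma(y)\le\bar G(y)/\mathbb E[A;A\le y]$. This is the upper bound, and it shows that $\Gamma(\infty)<\infty$ when $\mathbb EA<\infty$.

For $0\le x\le h$ we have $e^x\le1/(1-x)\le1+x/(1-h)$. Hence
$$\mathbb E[e^{hA/y};A\le y]\le1-\bar G(y)+h\,m(y)/y=1,$$
which is the lower bound. It says that $\gamma\ge(\log m)'$ almost everywhere, and integration gives the remaining claims. ∎

If $\bar G$ is regularly varying with index $-\alpha$, where $0<\alpha\le1$, then Karamata's theorem [3] gives $h(y)\to1-\alpha$. In that case $y\gamma(y)$ is bounded and
$$1-\alpha\le\kappa\le(1-\alpha)/\alpha.\tag{2.2}$$

We use two standard facts about PS without failures. Adding jobs never makes another job leave earlier. For Poisson arrivals and $\rho<1$, the stationary and long-run distribution of the queue length is $(1-\rho)\rho^k$, $k\ge0$ [10].

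## 3 M/G/1 queue with restarts

Throughout this section, arrivals are Poisson with rate $\lambda>0$.

### 3.1 Instability of the Processor Sharing Queue

We first ask how long the availability periods can stay below a linearly growing barrier. For $\varepsilon>0$ and $y\ge(1+\varepsilon)y_0$, define
$$Y_n=y+\varepsilon(A_1+\dots+A_n),\qquad\sigma=\inf\{n\ge1:A_n>Y_{n-1}\},\qquad Y^*=Y_{\sigma-1},$$
with $Y^*=\infty$ if $\sigma=\infty$. We call this the *barrier walk*, and write $\mathbb P_y$ to show its starting point.

**Lemma 2.** *For $x>y$,*
$$e^{-(1+1/\varepsilon)[\Gamma(x)-\Gamma(y/(1+\varepsilon))]}\le\mathbb P_y(Y^*\ge x)\le e^{-[\Gamma(x)-\Gamma(y)]/\varepsilon}.$$

**Proof.** Let $\nu=\inf\{n:Y_n\ge x\}<\infty$, so that $\{Y^*\ge x\}=\{\sigma>\nu\}$. Since $\gamma$ is nonincreasing, for $z\ge y$ and $0\le t\le z$ we have
$$\frac{\Gamma(z+\varepsilon t)-\Gamma(z)}\varepsilon\le t\gamma(z)\le\Big(1+\frac1\varepsilon\Big)\Big[\Gamma\Big(\frac{z+\varepsilon t}{1+\varepsilon}\Big)-\Gamma\Big(\frac z{1+\varepsilon}\Big)\Big].$$
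By the definition of $\gamma$, it follows that $e^{\Gamma(Y_n)/\varepsilon}\mathbf 1\{\sigma>n\}$ is a supermartingale and $e^{(1+1/\varepsilon)\Gamma(Y_n/(1+\varepsilon))}\mathbf 1\{\sigma>n\}$ is a submartingale.

Stopping the first at $\nu$ gives the upper bound. On $\{\sigma>\nu\}$ we have $Y_\nu\le(1+\varepsilon)Y_{\nu-1}<(1+\varepsilon)x$. Thus the second is bounded by $e^{(1+1/\varepsilon)\Gamma(x)}$ up to time $\nu$, and stopping it gives the lower bound. ∎

If $\mathbb EA<\infty$, Lemmas 1 and 2 give $\mathbb P_y(\sigma=\infty)>0$. If $\mathbb EA=\infty$, they give $\sigma<\infty$ a.s. for all $y$ and $\varepsilon$. Then $\sup_n[A_n-\varepsilon(T_{n-1}-T_0)]=\infty$ a.s. for every $\varepsilon$, which recovers Kesten's theorem [11]:
$$\mathbb EA=\infty\quad\Longrightarrow\quad\limsup_{n\to\infty}T_n/T_{n-1}=\infty\ \text{ a.s.}\tag{3.1}$$

Now run the barrier walk from $y$ with the periods $A_{n+1},A_{n+2},\dots$, and define $J_n$ by $Y^*=y+\varepsilon J_n$. The interval $(T_n,T_n+J_n]$ is then a union of periods, each of which satisfies
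$$A_j\le y+\varepsilon(T_{j-1}-T_n).\tag{3.2}$$
The next proposition shows that some of these intervals are much longer than the entire past. Its parameters $\ell$ and $I$ are needed only in Section 4.

**Proposition 1.** *Assume $\kappa(2+1/\varepsilon)<1$. Let $\ell\ge0$ be an integer and $I$ a compact interval with $\mathbb P(A\in I)>0$. Let $\mathcal N$ be the set of $n\ge\ell$ with $A_{n-\ell+1},\dots,A_n\in I$. Then*
$$\limsup_{n\to\infty,\ n\in\mathcal N}J_n/T_n=\infty\quad\text{a.s.}$$
*If $\mathbb EA<\infty$, then a.s. $J_n=\infty$ for infinitely many $n\in\mathcal N$.*

**Proof.** If $\mathbb EA<\infty$, the events $\{n\in\mathcal N,\ J_n=\infty\}$ have a common positive probability, and the ergodic theorem applies.

Assume $\mathbb EA=\infty$. Divide the periods into i.i.d. cycles. A cycle consists of $\ell$ periods followed by a barrier walk from $y$, up to and including its period $\sigma$. Let $C$ be the length of a cycle. Let $\tilde J=(Y^*-y)/\varepsilon$ if its first $\ell$ periods lie in $I$, and $\tilde J=0$ otherwise. Thus $\tilde J\le C<\infty$. We claim that
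$$\limsup_{x\to\infty}\frac{x\,\mathbb P(\tilde J>x)}{m_C(x)}>0.\tag{3.3}$$

Choose $\kappa'>\kappa$ with $\theta=\kappa'(2+1/\varepsilon)<1$. The continuous function $\Gamma(x)-\kappa'\log x$ has lower limit $-\infty$, so it attains running minima at arbitrarily large $x$. (This is the device behind Pólya peaks [3].) At such a point,
$$\Gamma(x)-\Gamma(u)\le\kappa'\log(x/u),\qquad y_0\le u\le x.$$
Fix such an $x>2y$; the constants below do not depend on it. Put $p(u)=\mathbb P_y(Y^*\ge u)$, and consider the levels $u_i=2^iy<x$, $i\ge0$. The strong Markov property at the first passage of $u_i$, together with Lemmas 2 and 1, gives
$$p(u_i)\le H\,p(x)\,(x/u_i)^{\kappa'(1+1/\varepsilon)},\qquad m(x)/m(u_i)\le(x/u_i)^{\kappa'}.$$

Let $N\ge1$ be the number of $n\ge0$ with $n<\sigma$ and $Y_n<x$. The expected number of these with $Y_n\in[u_i,2u_i)$ is at most $p(u_i)U_A(u_i/\varepsilon)$. By (2.1),
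$$m(x)\,\mathbb EN\le H\sum_ip(u_i)\,u_i\,\frac{m(x)}{m(u_i)}\le H\,p(x)\sum_iu_i(x/u_i)^\theta\le H\,x\,p(x).$$
On $\{Y^*<x\}$, every period of the walk starts at one of these $N$ indices. Whether $n$ is such an index is decided before the next period is drawn. Therefore
$$m_C(x)\le x\,p(x)+(\ell+\mathbb EN)\,m(x)\le H\,x\,p(x).$$
For $x'=x/(2\varepsilon)$ we have $\mathbb P(\tilde J>x')\ge\mathbb P(A\in I)^\ell p(x)$ and $m_C(x')\le Hm_C(x)$. This proves (3.3).

Let $S_i$ be the total length of the first $i$ cycles, and fix $R\ge1$. The events $\{S_{i-1}\le x/R,\ \tilde J_i>x\}$, $i\ge1$, are disjoint, because $\tilde J_i>x$ forces $S_i>x$. By (2.1), their union has probability
$$U_C(x/R)\,\mathbb P(\tilde J>x)\ge\frac{x\,\mathbb P(\tilde J>x)}{R\,m_C(x)}.$$
By (3.3), with positive probability this union occurs for arbitrarily large $x$. Each $\tilde J_i$ is finite, so $\{\tilde J_i>RS_{i-1}\text{ infinitely often}\}$ has positive probability. This event is invariant under finite permutations of the cycles, so it has probability one by the Hewitt–Savage law.

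The walk of such a cycle starts at an index $n\in\mathcal N$ with $J_n=\tilde J_i$ and $T_n\le T_0+S_{i-1}+\ell\max I$. Since $R$ is arbitrary, the proof is complete. ∎

To connect these intervals with the queue, define
$$\mathcal F_k(s)=\big\{\beta\,(k+Z^\beta(s,s+t])>y+\varepsilon t\ \text{ for all }t\ge0\big\}.$$

**Lemma 3.** *If at least $k$ jobs of size at least $\beta$ are present at $T_n$ and $\mathcal F_k(T_n)$ occurs, then no job of size at least $\beta$ leaves during $(T_n,T_n+J_n]$.*

**Proof.** Suppose that the first such departure occurs in $(T_{j-1},T_j]$. From $T_{j-1}$ until that departure, the queue holds at least $k+Z^\beta(T_n,T_{j-1}]$ jobs. By (3.2), this number exceeds $A_j/\beta$. Hence every job has received less than $\beta$ units of service since $T_{j-1}$, a contradiction. ∎

**Proposition 2.** *Let $\rho_\beta=\lambda\beta\,\mathbb P(B\ge\beta)>0$, and assume $\kappa(2+1/\rho_\beta)<1$. Then a.s. there are times $s_i\to\infty$ and $t_i$, with $t_i/s_i\to\infty$, such that no job of size at least $\beta$ leaves during $(s_i,t_i]$. If $\mathbb EA<\infty$, then a.s. only finitely many such jobs ever leave.*

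**Proof.** Choose $\varepsilon<\rho_\beta$ with $\kappa(2+1/\varepsilon)<1$, and let $y=(1+\varepsilon)y_0$. By the strong law, we can fix $k$ with $\mathbb P(\mathcal F_k(0))>0$. For $s\ge\beta$, the event
$$\mathcal E(s)=\mathcal F_k(s)\cap\{Z^\beta(s-\beta/2,s]\ge k\}$$
has a positive probability that does not depend on $s$. On this event, at least $k$ jobs of size at least $\beta$ are present at time $s$, since the recent arrivals have had no time to finish.

Condition on the failure process. Proposition 1 with $\ell=0$ supplies indices $n_i\to\infty$ with $J_{n_i}/T_{n_i}\to\infty$, and with $J_{n_i}=\infty$ if $\mathbb EA<\infty$. The event that infinitely many $\mathcal E(T_{n_i})$ occur has positive probability. It is a tail event of the marked Poisson process, so it has probability one. Now apply Lemma 3. ∎

We can now characterize zero throughput.

**Theorem 1.** *In the M/G/1 PS queue with restarts, the following hold almost surely.*

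*(i) If $\mathbb EA<\infty$, then $D_t/t\to0$ and $Q_t/t\to\lambda$.*

*(ii) If $\mathbb EA=\infty$, then every job eventually leaves and $\limsup D_t/t>0$. If also $\rho<1$, then the queue is empty at arbitrarily large times and $\limsup D_t/t=\lambda$.*

**Proof.** (i) Here $\kappa=0$, so Proposition 2 gives $\limsup D_t/t\le\lambda\mathbb P(B<\beta)$ for every small $\beta>0$. Let $\beta\downarrow0$.

(ii) For large $t$ we have $Q_t\le Q_0+Z_t\le2\lambda t$. Fix $x$ with $F(x)>0$, and put $K=e^{2\lambda x}$. By (3.1), $T_n>KT_{n-1}$ infinitely often. For large such $n$, a job present throughout $(T_{n-1},KT_{n-1})$ receives uninterrupted service of at least
$$\int_{T_{n-1}}^{KT_{n-1}}\frac{dt}{2\lambda t}=x.$$
So all jobs of size at most $x$ that arrived by $T_{n-1}$ have left by $KT_{n-1}$. This gives $\limsup D_t/t\ge\lambda F(x)/K$. Since $x$ can be arbitrarily large, it also shows that every job leaves.

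Now let $\rho<r<1$. For large $n$, the total size of all jobs seen by time $T_n$ is at most $rT_n$. If the server is busy throughout period $n$, then $A_n\le rT_n$. By (3.1), this fails infinitely often. At the resulting empty times, $D_t=Q_0+Z_t$. ∎

When $\mathbb EA<\infty$, Theorem 1 shows that a late departure requires a very small job or a very long period. The relevant events are
$$\mathcal M_k(c)=\Big\{\max_{j\le2^k}A_j>c\,2^k\min_{i\le2^k}B_i\Big\},\qquad k\ge1.$$

**Lemma 4.** *For every $c>0$, we have $\sum_k\mathbb P(\mathcal M_k(c))<\infty$ if and only if $\mathcal I<\infty$. Moreover, $\mathcal I<\infty$ implies $\mathbb EA<\infty$ and $\mathbb E[1/B]<\infty$.*

**Proof.** Let $n=2^k$. Represent $A_j=a(V_j)$ and $B_i=b(U_i)$ with independent uniform variables. Then $\mathcal M_k(c)$ is the event that $(\min_{i\le n}U_i,\min_{j\le n}V_j)$ lies in
$$\Delta=\{(u,v)\in(0,1)^2:a(v)>cn\,b(u)\}.$$
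This set is closed under decreasing either coordinate. So, when the unit square is cut into squares of side $1/n$, none of them contains more of $\Delta$ than the corner square $(0,1/n)^2$.

Each minimum has density $n(1-u)^{n-1}$. This is at least $n/e$ for $u\le1/n$, and at most $ne^{-i/2}$ for $u\ge i/n$. Hence $\mathbb P(\mathcal M_k(c))$ is within absolute constant factors of
$$n^2\,\big|\Delta\cap(0,1/n)^2\big|=4^k\,\big|\{\psi_c>2^k\}\big|,\qquad\psi_c(u,v)=\min\Big\{\frac{a(v)}{c\,b(u)},\frac1u,\frac1v\Big\},$$
where $|\cdot|$ denotes area. The sum over $k$ is finite exactly when $\iint\psi_c^2<\infty$. Since $\psi_c/\psi_1$ lies between $1$ and $1/c$, this is equivalent to $\mathcal I<\infty$.

If $\mathcal I<\infty$, then a.s. only finitely many $\mathcal M_k(1)$ occur. Thus $A_n\le2nB_1$ and $1/B_n\le2n/A_1$ for large $n$. By the second Borel–Cantelli lemma, a positive i.i.d. sequence that is a.s. $O(n)$ has finite mean. ∎

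The following is our main result.

**Theorem 2.** *In the M/G/1 PS queue with restarts, for any $\lambda>0$ and any laws of $A$ and $B$ on $(0,\infty)$,*
$$\lim_{t\to\infty}\mathbb P(\text{no job completes service after time }t)=\begin{cases}1,&\mathcal I<\infty,\\0,&\mathcal I=\infty.\end{cases}$$

**Proof.** The limit equals $\mathbb P(D_\infty<\infty)$. If $\mathbb EA=\infty$, then $\mathcal I=\infty$ by Lemma 4 and $D_\infty=\infty$ a.s. by Theorem 1. So assume $\mathbb EA<\infty$, and put $\mu=\lambda\mathbb EA$.

Suppose $\mathcal I<\infty$. By Theorem 1 and the strong law, for all large $n$ we have $Q_t\ge\mu n/2$ throughout period $n$, and $Z_{T_n}\le2\mu n$. If a job other than an initial one leaves in period $n$, then
$$\min_{i\le2\mu n}B_i\le\frac{2A_n}{\mu n}.$$
This implies $\mathcal M_k(c)$ with $c=\mu/(4+8\mu)$, where $k$ is determined by $2^{k-1}<(1+2\mu)n\le2^k$. By Lemma 4, only finitely many of these events occur. Hence only finitely many periods contain a departure, and $D_\infty<\infty$ a.s.

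Suppose $\mathcal I=\infty$. Fix an integer $d>2/\mu$, and put $c=2\mu(d+1)$. Let block $k$ consist of the jobs $2^k<i\le2^{k+1}$ and the periods $d2^k<j\le(d+1)2^k$. For all large $k$, the jobs of block $k$ arrive before its periods begin, and $Q_t\le c2^k$ throughout these periods.

The event that $A_j>c2^kB_i$ for some job $i$ and period $j$ of block $k$ has probability $\mathbb P(\mathcal M_k(c))$. The blocks are disjoint, so these events are independent, and by Lemma 4 infinitely many of them occur. For large $k$, such an event forces job $i$ to have left by the end of period $j$. Hence $D_\infty=\infty$ a.s. ∎

**Corollary 1.**

*(i) If $A\in L^p$ and $1/B\in L^q$, where $p,q\in[1,\infty]$ and $1/p+1/q=1$, then $D_\infty<\infty$ a.s.*

*(ii) If $\bar G(x)=x^{-p}$ for $x\ge1$ and $F(x)=x^q$ for $0\le x\le1$, then $D_\infty<\infty$ a.s. if and only if $1/p+1/q<1$.*

*(iii) If $A$ is exponential, then $D_\infty<\infty$ a.s. if and only if $\mathbb E[B^{-1}\log^+(1/B)]<\infty$.*

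**Proof.** (i) For finite $p$ and $q$,
$$\mathbb P(\mathcal M_k(1))\le2^k\,\mathbb P(A^p>2^k)+2^k\,\mathbb P(B^{-q}>2^k),$$
which is summable. If one exponent is infinite, take $c$ to be a bound for the corresponding variable; only the other term then remains.

(ii) Sufficiency follows from (i) with smaller exponents. If $1/p+1/q\ge1$, the integrand of $\mathcal I$ equals $\max(u,v)^{-2}$, which is not integrable.

(iii) Rescaling $A$ does not affect convergence, so take $a(v)=\log(1/v)$. By (i), we may assume that $z=1/b(u)\to\infty$ as $u\downarrow0$. Only small $u$ matter, so let $u\le1/e$ and $z\ge e$, and put $w=z\log z$. The integral over $v$ is at most
$$z^2\int_0^{1/w}\log^2(1/v)\,dv+\int_{1/w}^1v^{-2}\,dv\le Hw.$$
This proves sufficiency.

For necessity, let $\omega=\min(w,1/u)\ge e$. Then $z\log\omega\ge\omega$, as is seen by treating $\omega\le z$ and $\omega>z$ separately. So the integrand is at least $\omega^2$ for $v\le1/\omega$, and $\mathcal I<\infty$ makes $\omega$ integrable at zero. Since $\omega$ is monotone, $u\,\omega(u)\to0$. Hence $w=\omega$ for small $u$, and $w$ is integrable at zero. ∎

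**Remark 1.** Theorem 1 of [8] is the case $p=1$, $q=\infty$ of part (i). Part (ii) with $p=q=2$ shows that the necessary conditions $\mathbb EA<\infty$ and $\mathbb E[1/B]<\infty$ are not sufficient. If $B$ is exponential, infinitely many jobs leave under every failure law.

Instability persists, in a weaker form, for some failure laws with infinite mean.

**Theorem 3.** *If $\kappa=0$, the M/G/1 PS queue with restarts collapses for every $\lambda>0$ and every law of $B$. More generally, if $\rho_\beta>0$ and $\kappa(2+1/\rho_\beta)<1$, then $\liminf D_t/t\le\lambda\mathbb P(B<\beta)<\lambda$ a.s.*

**Proof.** Take $s_i$ and $t_i$ from Proposition 2, replacing $t_i$ by $\min(t_i,is_i)$. Then $D_{t_i}$ is at most $Q_0+Z_{s_i}$ plus the number of arrivals by $t_i$ of size less than $\beta$. Dividing by $t_i$ proves the second claim. If $\kappa=0$, let $\beta\downarrow0$. ∎

For example, if $\bar G(x)\sim c/x$, then $\mathbb EA=\infty$, and $\kappa=0$ by (2.2). At every load $\rho<1$, the ratio $D_t/t$ then has lower limit $0$ and upper limit $\lambda$.

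### 3.2 Stability of the Processor Sharing Queue

We next show that the condition $\kappa=0$ cannot be weakened. Let $Q^\circ_t$ be the length of the PS queue with the same jobs and no failures. We read $\kappa/(1+\kappa)$ as $1$ when $\kappa=\infty$.

**Theorem 4.** *Assume that $\mathbb Ee^{sB}<\infty$ for some $s>0$ and that $\rho<\kappa/(1+\kappa)$. Then*
$$\frac1t\int_0^t\mathbf 1\{Q_u\ne Q^\circ_u\}\,du\to0\quad\text{a.s.}$$
*In particular, the long-run fraction of time with $k$ jobs is $(1-\rho)\rho^k$ a.s., and the queue has full throughput.*

**Proof.** Choose $r\in(\rho,1)$ with $\varepsilon=r/(1-r)<\kappa$. Since $\kappa>0$, we have $\mathbb EA=\infty$. By Theorem 1, all busy periods of the queue with restarts are finite.

Failures only add work, so $Q^\circ_t=0$ whenever $Q_t=0$. After the first busy period, the two queues can therefore differ only between the first failure of a busy period and the end of that busy period. We bound the length of this interval.

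Extend the marked Poisson process to the whole line. Let $W[u,v]$ be the total size of its jobs in $[u,v]$, and put
$$L_n=\sup_{u\le T_n\le v}\big(W[u,v]-r(v-u)\big).$$
For each $n$, the variable $L_n$ is independent of the failure process. It is the sum of two independent copies of $M=\sup_{t\ge0}(W[0,t]-rt)$. For small $\theta>0$, the process $e^{\theta(W[0,t]-rt)}$ is a supermartingale, so $\mathbb P(M>x)\le e^{-\theta x}$. Thus $L_n$ has an exponential moment.

Run the barrier walk with the periods $A_{n+1},A_{n+2},\dots$ from
$$\hat y_n=(1+\varepsilon)y_0+L_n/(1-r)^2.$$
Let $Y_n^*$ be its final value, and put $R_n=(1+1/\varepsilon)Y_n^*$. We claim that if $T_n$ is the first failure of a busy period that began at a time $u>0$, then this busy period ends by $T_n+R_n$.

First, $T_n-u\le W[u,T_n]\le L_n+r(T_n-u)$, so $T_n-u\le L_n/(1-r)$. Next, suppose that the busy period is still in progress at $v\in[T_j,T_{j+1})$, where $j\ge n$. No job has received more than its size since $T_j$, so
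$$v-T_j\le W[u,v]\le\frac{L_n}{1-r}+r(T_j-T_n)+r(v-T_j).$$
It follows that
$$v-T_j<\hat y_n+\varepsilon(T_j-T_n).$$
For $j=n+\sigma-1$, the right side equals $Y_n^*$, and $A_{j+1}>Y_n^*$. Hence the busy period is over by $v=T_j+Y_n^*$. Since $T_j-T_n\le Y_n^*/\varepsilon$, the claim follows.

By Lemma 2, for $x\ge y_0$,
$$\mathbb P(Y_n^*\ge x)\le\mathbb E\big[e^{\Gamma(\hat y_n)/\varepsilon}\big]\,e^{-\Gamma(x)/\varepsilon};$$
the conditional bound is trivial when $x\le\hat y_n$. The expectation is finite because $\Gamma(x)=o(x)$. The last factor is integrable in $x$ because $\kappa>\varepsilon$. Thus $\mathbb ER_n<\infty$.

Consider the pair formed by the future periods and the input, both seen from $T_n$. Its law does not depend on $n$, and the pair for $n+1$ is a fixed function of the pair for $n$. So $(R_n)$ is stationary, and the ergodic theorem gives $\sum_{n\le N}R_n=O(N)$ a.s. Since $T_N/N\to\infty$, we obtain $\sum_{n:T_n\le t}R_n=o(t)$ a.s.

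This proves the first assertion, and the geometric law follows. In particular, the empty times have density $1-\rho>0$. For each $\delta>0$ and all large $t$, the queue is therefore empty at some time in $[(1-\delta)t,t]$. Hence $Z_{(1-\delta)t}\le D_t\le Q_0+Z_t$, which gives full throughput. ∎

Theorems 3 and 4 together give the following dichotomy.

**Corollary 2.** *If $B$ has an exponential moment, then the queue collapses for every $\lambda>0$ if and only if $\kappa=0$.*

**Remark 2.** Let the jobs be deterministic and $\kappa<1/2$. The queue has full throughput for $\rho<\kappa/(1+\kappa)$ and collapses for $\rho>\kappa/(1-2\kappa)$. So the transition occurs at $\rho=\kappa+O(\kappa^2)$ as $\kappa\downarrow0$, with no regularity assumption on the failure law.

### 3.3 Extension to DPS

Under discriminatory processor sharing (DPS) with finitely many positive weights, each job is served at a rate between $1/(wQ_t)$ and $w/Q_t$, where $w$ is the largest ratio of two weights.

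**Corollary 3.** *Theorems 1 and 2 and Corollary 2 hold for DPS.*

**Proof.** Lemma 3 holds when the leading factor $\beta$ in $\mathcal F_k$ is replaced by $\beta/w$. Thus Proposition 2 and Theorem 3 hold with $\rho_\beta/w$ in place of $\rho_\beta$. In the proofs of Theorems 1 and 2, only the constants $K$ and $c$ change. The proof of full throughput in Theorem 4 applies with $Q^\circ$ the failure-free DPS queue, which is also empty a fraction $1-\rho$ of the time. ∎

## 4 GI/G/1 PS queue with restarts

With general arrivals, something must be able to create the first backlog. For example, if unit jobs arrive every 10 time units at an initially empty server and $A\equiv3$, then two jobs are never present together. We therefore assume $\mathbb P(A<B)>0$, for independent $A$ and $B$. Poisson failures always satisfy this condition, so the next result contains the GI/G/1 instability theorems of [8].

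**Theorem 5.** *Let the arrivals form a possibly delayed renewal process with mean interarrival time $1/\lambda\in(0,\infty)$, or a stationary ergodic point process of intensity $\lambda\in(0,\infty)$. If $\mathbb P(A<B)>0$, then Theorems 1, 2 and 3 and Corollary 1 remain valid.*

**Proof.** Outside Proposition 2, their proofs use the arrival process only through $Z_t/t\to\lambda$. So it suffices to prove that proposition again.

Let $Z'$ count the arrivals whose sizes lie in a fixed set of probability $p>0$, and let $0<c<\lambda p$. We first note that the family
$$\sup_{t\ge0}\big(ct-Z'(s,s+t]\big),\qquad s\ge0,\tag{4.1}$$
is tight. In the stationary case, these variables are finite by the strong law and identically distributed. In the renewal case, each is at most $c$ times the wait for the first arrival after $s$, plus a finite variable with a fixed law. If $\tau$ is an interarrival time and $\tau_0$ is the delay, this wait exceeds $x$ with probability at most
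$$\mathbb P(\tau_0>x)+U_\tau(1)\sum_{j\ge0}\mathbb P(\tau>x+j).$$
The bound does not depend on $s$, and it tends to zero as $x\to\infty$.

Take $\varepsilon$ and $y$ as in Proposition 2. Since $\mathbb P(A<B)>0$, there is an interval $I=[a_1,a_2]$ with $a_1>0$, $\mathbb P(A\in I)>0$ and $\mathbb P(B>a_2)>0$. Call a job *large* if its size exceeds $a_2$ and is at least $\beta$. Large jobs have positive probability.

Fix $\eta>0$. By the tightness of (4.1), we can choose $k$ with $\mathbb P(\mathcal F_k(s))\ge1-\eta$ for all $s$. We can then choose $\ell$ so that, for all $s\ge\ell a_1$, at least $k$ large jobs arrive in $(s-\ell a_1,s]$ with probability at least $1-\eta$. Let $\mathcal E(s)$ be the intersection of these two events.

Condition on the failure process, and take $n_i\in\mathcal N$ from Proposition 1. The $\ell$ periods before $T_{n_i}$ cover $(T_{n_i}-\ell a_1,T_{n_i}]$, and each is too short for a large job to finish. So Lemma 3 applies on $\mathcal E(T_{n_i})$. Infinitely many of these events occur with probability at least $1-2\eta$. The conclusion of Proposition 2 does not involve $\eta$, so it holds almost surely. ∎

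## 5 Critical Load for Deterministic Jobs

We return to Poisson arrivals. In this section all jobs have size $1$, so that $\rho=\lambda$, and we take $\rho<1$. We assume that $\bar G$ is regularly varying with index $-\alpha$, where $0<\alpha<1$.

Let $z$ be the locally bounded solution of the renewal equation
$$z(s)=\mathbf 1\{s<1\}+\rho\int_{(s-1)^+}^sz(u)\,du,\qquad s\ge0.$$
It is positive, continuous except at $s=1$, and has total integral $1/(1-\rho)$. Define $\varphi$ by
$$\varphi\Big(\int_0^sz(u)\,du\Big)=z(s),\qquad\varphi(x)=0\ \text{ for }x\ge\frac1{1-\rho}.$$
Then $\varphi(x)\le1+\rho x$, with equality for $x\le1$. For $0<p<1$, put
$$\Psi_p(\rho)=\int_0^\infty\frac{\varphi(x)^p-1}{x^{1+\alpha}}\,dx.$$
This integral is finite and continuous in $p$.

The sequence $X_n=Q_{T_n}$ is a Markov chain, and $\Psi_p$ describes its drift. We write $\mathbb E_k$ for expectation given $X_0=k$.

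**Proposition 3.** *For $0<p<1$,*
$$\lim_{k\to\infty}\frac{\mathbb E_kX_1^p-k^p}{k^p\,\bar G(k)}=\alpha\Psi_p(\rho).$$
*Moreover, $\Psi_\alpha$ is strictly increasing and changes sign at a point $\rho_c\in(0,1)$ that depends only on $\alpha$.*

**Proof.** Let $N_k(t)$ be the failure-free queue started with $k$ fresh jobs. Given $X_0=k$, the variable $X_1$ has the law of $N_k(A)$.

Let $V_k$ be the number of jobs in the first busy period of $N_k$, which is also its length. It is a sum of $k$ independent total progenies of a Galton–Watson process with Poisson$(\rho)$ offspring. Each has mean $1/(1-\rho)$ and an exponential moment. After time $V_k$, the queue starts from empty and is stochastically dominated by the stationary queue. Hence, for all $t$ and $u\ge0$,
$$\mathbb P(N_k(t)>u)\le\mathbb P(V_k>u)+\rho^u.\tag{5.1}$$

During the first busy period, change time by $ds=dt/N_k(t)$, as in [7]. On this clock, every job lives for one unit and produces new jobs at rate $\rho$. The queue becomes a sum $\zeta_k(s)$ of $k$ independent branching processes with mean $z(s)$, and real time is $\int_0^s\zeta_k$. The law of large numbers, applied to the monotone cumulative numbers of births, gives $\zeta_k/k\to z$ uniformly on compact sets. Therefore, if $x_k\to x>0$ and $x\notin\{\int_0^1z,\ 1/(1-\rho)\}$, then
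$$N_k(kx_k)/k\to\varphi(x)\quad\text{in probability}.\tag{5.2}$$
For $x<1/(1-\rho)$, this follows by inverting the time change. For larger $x$, it follows from $V_k/k\to1/(1-\rho)$ and the domination above.

Put $g_k(x)=\mathbb E(N_k(kx)/k)^p-1$. By (5.1), $\mathbb EN_k(t)\le Hk$ for all $t$ and $k\ge1$. So the functions $g_k$ are uniformly bounded, and (5.2) gives $g_k(x_k)\to\varphi(x)^p-1$ by uniform integrability. For $x<1$, no job leaves by time $kx$, so $0\le g_k(x)\le\rho x$.

The ratio in the statement equals $\int g_k\,d\mu_k$, where $\mu_k(dx)=\mathbb P(A/k\in dx)/\bar G(k)$. On each interval $(\delta,\infty)$, the measures $\mu_k$ converge weakly to $\alpha x^{-1-\alpha}dx$. By the extended continuous mapping theorem, the integrals over $(\delta,\infty)$ converge accordingly. For $\delta<1$, the integral over $(0,\delta]$ is nonnegative and at most
$$\frac{\rho\,m(\delta k)}{k\,\bar G(k)}\longrightarrow\frac{\rho\,\delta^{1-\alpha}}{1-\alpha}.$$
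Letting $\delta\downarrow0$ proves the limit.

Adding arrivals increases $N_k(t)$. By (5.2), raising $\rho$ does not decrease $\varphi$ almost everywhere, and it increases $\varphi$ strictly on $(0,1)$. So $\Psi_\alpha$ is strictly increasing. For small $\rho$,
$$\Psi_\alpha(\rho)\le\rho\int_0^{1/(1-\rho)}x^{-\alpha}\,dx-\frac{(1-\rho)^\alpha}\alpha<0.$$
As $\rho\uparrow1$, the function $z$ converges locally uniformly to the solution for $\rho=1$. That solution equals $e^s$ on $[0,1)$ and is afterwards a moving average of its past, so it exceeds $1$ for all $s>0$. Thus $\varphi$ converges almost everywhere to a function exceeding $1$, and Fatou's lemma gives $\Psi_\alpha(\rho)>0$ for $\rho$ close to $1$. ∎

**Theorem 6.** *Consider the PS queue with restarts, Poisson arrivals and unit jobs, and let $\bar G$ be regularly varying with index $-\alpha\in(-1,0)$.*

*(i) If $\rho<\rho_c$, then $D_t/t\to\lambda$ a.s.*

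*(ii) If $\rho_c<\rho<1$, then $\liminf D_t/t=0$ and $\limsup D_t/t=\lambda$ a.s.*

**Proof.** (i) Choose $p\in(\alpha,1)$ with $\Psi_p(\rho)<0$. By Proposition 3 and (5.1), $\mathbb E_kX_1^p-k^p\le H$ for all $k$. So, given $X_0$, the process $X_n^p+H(N-n)$, $n\le N$, is a nonnegative supermartingale. For $\delta>0$, this gives
$$\mathbb P\Big(\max_{n\le N}X_n^p>N^{1+\delta}\,\Big|\,X_0\Big)\le\frac{X_0^p+HN}{N^{1+\delta}}.$$
The Borel–Cantelli lemma along $N=2^j$ yields $X_n\le n^{1/p+o(1)}$ a.s. For small $\delta>0$, the probabilities
$$\mathbb P(T_n\le n^{1/\alpha-\delta})\le\exp\{-n\bar G(n^{1/\alpha-\delta})\}$$
are summable, so $T_n\ge n^{1/\alpha-o(1)}$ a.s. Hence $X_n/T_n\to0$ a.s.

For $t\in[T_n,T_{n+1})$, let $u$ be the supremum of $T_n$ and the empty times in $[T_n,t]$. The server works without interruption on $(u,t)$. So both $t-u$ and $Q_t$ are at most
$$X_n+1+Z_t-Z_u=\rho(t-u)+o(t).$$
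It follows that $t-u=o(t)$, and then $Q_t=o(t)$.

(ii) The upper limit is given by Theorem 1. For the lower limit, we first show that a backlog of size $x$ builds up in time $O(x)$.

Choose $p\in(0,\alpha)$ with $\Psi_p(\rho)>0$, and $k_0$ such that $\mathbb E_kX_1^p-k^p\ge ck^p\bar G(k)$ for $k\ge k_0$. The function $f(k)=\max(k,k_0)^p$ has at least this drift for $k\ge k_0$. Its drift is strictly positive at each $k<k_0$, since more than $k_0$ jobs may arrive just before a failure. The function $k^p\bar G(k)$ is regularly varying with negative index, so it is asymptotic to a function decreasing to zero [3]. Hence, for all large integers $x$,
$$\mathbb E_kf(X_1)-f(k)\ge c\,x^p\bar G(x),\qquad 0\le k<x.$$
Let $\nu=\inf\{n\ge0:X_n\ge x\}$ and $K=2/(1-\rho)$. For $k<x$, optional stopping gives
$$c\,x^p\bar G(x)\,\mathbb E_k[\nu\wedge n]\le\mathbb E_kf(X_{\nu\wedge n})\le(Kx)^p+\mathbb E_k[\nu\wedge n]\,\max_{j<x}\mathbb E_j[X_1;X_1>Kx].$$
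By (5.1) and Chernoff's bound, the maximum is exponentially small in $x$. Thus $\mathbb E_k\nu\le H/\bar G(x)$ for all large $x$, uniformly in $k$.

Put $n_x=\lceil4H/\bar G(x)\rceil$. Then $\mathbb P(\nu>n_x)\le1/4$, and
$$\mathbb P(T_{n_x}-T_0>Mx)\le\frac{n_x\,m(Mx)}{Mx}\longrightarrow\frac{4HM^{-\alpha}}{1-\alpha}.$$
Fix $M$ so that this limit is below $1/4$. For large $x$ and any $X_0$, we then have $T_\nu-T_0\le Mx$ with probability at least $1/2$.

At time $T_\nu$, apply Lemma 3 with $\beta=1$, $k=x$, $y=x/2$ and $\varepsilon=\rho/2$. For large $x$, the event $\mathcal F_x(T_\nu)$ has probability at least $1/2$. Since $u\gamma(u)$ is bounded, Lemma 2 shows that for each $R$ there is $c_R>0$ with $\mathbb P(J_\nu\ge R(M+1)x)\ge c_R$ for all large $x$. These two events are independent of each other and of the history up to $T_\nu$.

The argument can be started at any failure $T_n$, with a large $x\ge T_n$. Given the history up to $T_n$, with probability at least $c_R/4$ there is then a time $s\ge T_n$ such that no job leaves during $(s,(R+1)s]$. By Lévy's zero–one law, such times $s$ exist a.s. beyond every $T_N$. For them, $D_{(R+1)s}\le Q_0+Z_s$. Hence $\liminf D_t/t\le\lambda/(R+1)$ a.s., and we let $R\to\infty$. ∎

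## 6 Concluding Remarks

For Poisson arrivals, the instability found in [8] comes in three strengths, each with its own exact condition. Departures stop altogether precisely when $\mathcal I<\infty$. The throughput tends to zero precisely when $\mathbb EA<\infty$. For job sizes with an exponential moment, the queue collapses at every load precisely when $\kappa=0$; under any other failure law, a sufficiently light load gives the long-run queue length distribution of a reliable server.

We have not determined the behavior at $\rho=\rho_c$ in Theorem 6, the exact critical load for random job sizes, or the weakest tail condition on $B$ under which Theorem 4 holds.
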